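# Best Arm Identification with Unknown Post-Action Context Distribution at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence best arm identification with $n$ arms. Each pull reveals one of $k$ contexts and a reward whose law is determined by that context, and the context probabilities are unknown. Abouei et al. (2026) attain the characteristic time $T^*$ of this problem in the limit $\delta\to0$. We give a $\delta$-correct algorithm whose expected sample complexity, on every instance and for every $\delta$, is at most
$$T^*\Big(L+\tilde O\big(\sqrt{(n+k)L}+n+k\big)\Big),\qquad L=\ln(1/\delta).$$
The result covers Gaussian, Bernoulli and Poisson rewards, and the bound involves neither the gaps nor the smallest context probability. The earlier algorithm, in contrast, needs $\Omega(nk\,T^*)$ samples on every instance. For Gaussian rewards we prove that our remainder is worst-case optimal up to logarithms: for every $\delta\le 1/10$ when $n$ and $k$ are comparable, and for any ratio of $n$ to $k$ once $L\ge n+k$.

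## 1 Introduction

In fixed-confidence best arm identification (BAI), a learner samples arms until it can name the one with the largest mean, with error probability at most $\delta$. Its cost is the expected number of samples $\mathbb E[\tau]$.

We study BAI with *post-action context*. Pulling an arm $X\in[n]$ produces an observed context $Z\in[k]$, which in turn produces the reward $Y$. An instance consists of the matrix $A_{j,i}=\mathbb P(Z=j\mid X=i)$ and the means $\mu_j=\mathbb E[Y\mid Z=j]$. Shahverdikondori et al. (2025) introduced the problem with $A$ known. Abouei et al. (2026) treat unknown $A$. Their main theorem states that Track-and-Stop, given an oracle for a nonconvex program, satisfies $\limsup_{\delta\to0}\mathbb E[\tau]/\ln(1/\delta)\le T^*$, where $T^*$ is the constant in the lower bound.

That theorem does not say how small $\delta$ must be. The model has about $nk$ parameters, and the stopping threshold pays for all of them. In the experiments of Abouei et al., a baseline that ignores the context can stop earlier when $k$ is large. We show that the price of not knowing the model is governed by $n+k$. Table 1 summarizes the results, with $L=\ln(1/\delta)$.

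**Table 1.** Bounds on $\mathbb E[\tau]/T^*$. The notation $\tilde O$ hides powers of $\ln(nkT^*(L+2))$.

| Algorithm | Bound | Scope |
|---|---|---|
| Abouei et al. (2026) | $\le L+o(L)$ | fixed instance, $\delta\to0$ |
| The same (Proposition 7) | $\ge c\,nk$ | every instance with $n\ge n_0$, every $\delta$ |
| **Ours** (Theorem 6) | $\le L+\tilde O(\sqrt{(n+k)L}+n+k)$ | every instance, every $\delta$ |
| Any (Theorem 2) | $\ge L-1+c(\sqrt{(n+k)L}+n+k)$ | some instance, if $n\asymp k$ or $L\ge n+k$ |

**Related Work.** Track-and-Stop is due to Garivier and Kaufmann (2016). Shrivastava et al. (2026) adapt it to a different objective with an observed mediator, again with an asymptotic guarantee. Degenne et al. (2019) and Poiani et al. (2025) give finite-confidence bounds for structured bandits. These concern arms in a one-parameter exponential family, so they do not cover the pair $(Z,Y)$. Their bounds on $\mathbb E[\tau]/T^*-L$ also grow polynomially with $T^*$.

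We take from Degenne et al. (2019) the idea of playing the lower-bound game with two online learners and optimistic payoffs. Our learners are Hedge (Freund and Schapire, 1997) and Exp3 (Auer et al., 2002). Finding a candidate and then verifying it follows Karnin (2016) and Chen et al. (2017). Our search step uses inverse-count rewards, as in reward-free exploration (Ménard et al., 2021), and the KL index of Filippi et al. (2010).

The lower bounds also have precedents. Simchowitz et al. (2017) and Chen et al. (2017) showed in other models that locating an informative arm is costly at moderate confidence. Hiding one slightly better arm is the device of Auer et al. (2002). Square-root corrections caused by equally close alternatives are familiar in sequential testing (Dragalin et al., 2000).

**Contributions and Organization.**

- We prove three lower bounds beyond $T^*L$, each with a different cause (Section 2.1).
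- We give an algorithm that has the exact leading term $T^*L$ and a remainder of matching order (Section 3). It compares only two columns of $A$ at a time. It learns which arms are informative about $\mu$ from bandit feedback, without estimating their columns for that purpose.
- We show that the overhead $nk$ belongs to the earlier algorithm itself, so no sharper analysis can remove it (Section 4).

## 2 Notation and Problem Setup

We use the model of Abouei et al. (2026), with $n,k\ge2$. Pulling arm $i$ yields $Z\sim A_i$, where $A_i\in\Delta^{k-1}$ is the $i$th column of $A$. Given $Z=j$, the reward has mean $\mu_j$ and belongs to a known one-parameter exponential family. The class $\mathcal I$ consists of the pairs $(\mu,A)$ with $\mu\in(0,1)^k$, all $A_{j,i}>0$, and a unique best arm $i^*=\arg\max_iA_i^\top\mu$. An algorithm is *$\delta$-correct* if, on every instance in $\mathcal I$, it stops with a wrong answer with probability at most $\delta$.

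We write $d(p,q)$ for the KL divergence between probability vectors and $d_B$ for the Bernoulli divergence. Let $V(u)$ be the variance of the reward law with mean $u$. The divergence between rewards is
$$d(x,y)=\int_y^x\frac{x-u}{V(u)}\,du,$$
and we use this formula for all $x,y\in[0,1]$.

**Assumption A.** There are a positive concave function $W$ on $(0,1)$ and a constant $\kappa_0$ with $W\le V\le\kappa_0W$.

This holds for Gaussian rewards with known variance, and for Bernoulli and Poisson rewards. It also holds for every family whose range of means contains $[0,1]$ in its interior. It fails for gamma rewards, which the asymptotic theorem of Abouei et al. allows.

The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless we say otherwise. We put $L=\ln(1/\delta)$ and $L'=d_B(\delta,1-\delta)$. For $\delta\le1/2$ we have $L-1\le L'\le L$.

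### 2.1 Lower Bounds

Let $\mathrm{Alt}$ be the set of instances in $\mathcal I$ whose best arm is not $i^*$. For $w\in\mathbb R_+^n$, define
$$F(w)=\inf_{(\lambda,B)\in\mathrm{Alt}}\ \sum_iw_i\,d(A_i,B_i)+\sum_j(Aw)_j\,d(\mu_j,\lambda_j),\qquad \frac1{T^*}=\max_{w\in\Delta^{n-1}}F(w).$$
We call the expression under the infimum the *cost* of $(\lambda,B)$ under $w$, and we fix a maximizer $w^*$. Homogeneity gives $T^*F(w)\le\|w\|_1$. When $\mu$ is known, we impose $\lambda=\mu$ here and throughout, and $T^*$ denotes the resulting constant.

**Proposition 1** (Garivier and Kaufmann, 2016; Abouei et al., 2026). *Let $\delta\le 1/2$. If a $\delta$-correct algorithm has finite expected pull counts $N\in\mathbb R^n_+$, then $F(N)\ge L'$. In particular, $\mathbb E[\tau]\ge T^*L'$.*

Our first result shows that this bound cannot be attained uniformly.

**Theorem 2.** *Let the rewards be Gaussian with unit variance and $\mu$ unknown. Let $n,k\ge12$ and $\delta\le1/10$. For every $\delta$-correct algorithm and each choice of $R$ below, there is an instance with $T^*\le(nkL)^C$ and*
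$$\mathbb E[\tau]\ge T^*(L'+cR).$$

1. *$R=\sqrt{\min\{n,k\}L}+\min\{n,k\}$.*
2. *$R=\sqrt{nL}$, provided $L\ge n$.*
3. *$R=\sqrt{kL}$, provided $L\ge k$.*

In part 1 the learner must find the most informative context. In part 2 it knows that context, but must find the arm that produces it most often. In part 3 the bilinear form $A_i^\top\mu$ creates exponentially many equally close alternatives. The proofs are in Appendix D.

## 3 Stopping Rule and Optimal Algorithm

The algorithm runs in phases $r=1,2,\dots$. Each phase finds a candidate arm and tests it. Let $\kappa\ge2$ be the constant of Lemma 8, which depends only on the reward family. Phase $r$ uses
$$h=2^r,\quad H=\lceil C_0\kappa hnk(L+2)\rceil^4,\quad \ell=3\ln H,\quad G=2\kappa\ell,\quad D=\kappa(n+k)\ell^3 .$$
Here $C_0\ge1$ is an absolute constant, fixed in Appendix C.3, and $\ell\ge30$.

Every subroutine starts with fresh data. Within it, $N^X_l$ and $N^Z_j$ count arms and contexts, $\hat A_l$ is the empirical column, and $\hat\mu_j$ is the empirical mean clipped to $[0,1]$. Estimates based on no data are arbitrary.

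**Challenges.** A *challenge* to arm $a$ is a tuple $\xi=(i,\lambda,B_i,B_a)$ with $i\ne a$, $\lambda\in(0,1)^k$, $B_i,B_a\in\Delta^{k-1}$ and $B_i^\top\lambda\ge B_a^\top\lambda$. The information against $\xi$ from pulling $l$ and seeing $z$, and its mean, are
$$K(\xi;l,z)=d(\mu_z,\lambda_z)+\mathbb 1\{l\in\{i,a\}\}\,d(A_l,B_l),\qquad \bar K(\xi;l)=\sum_zA_{z,l}K(\xi;l,z).$$
Let $\mathcal C_a$ be the set of challenges to $a$ in which all entries of $\lambda,B_i,B_a$ are positive multiples of $H^{-3}=e^{-\ell}$. A challenge has only $3k$ such entries, so $\ln|\mathcal C_a|\le\ln n+3k\ell$.

**Stopping rule.** After $t$ rounds, the evidence against $\xi$ is
$$\Lambda_t(\xi)=\sum_jN^Z_j\,d(\hat\mu_j,\lambda_j)+\sum_{l\in\{i,a\}}N^X_l\,d(\hat A_l,B_l).$$
The subroutine $\mathrm{Test}(a,x,m)$, where $x\ge D$ and $m\le H$, samples for at most $m$ rounds. It stops and *accepts* as soon as $\min_{\xi\in\mathcal C_a}\Lambda_t(\xi)\ge x$.

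**Lemma 3.** *The following hold under any sampling rule.*

1. *If $a\ne i^*$, then $\mathrm{Test}(a,L+D,H)$ accepts with probability at most $\delta/H$.*
2. *If $a\ne i^*$ or $T^*>nh$, then $\mathrm{Test}(a,D,h)$ accepts with probability at most $2H^{-3}$.*

**Sampling rule.** Let $g_t(l,z)\in[0,1]$ be gains determined by the history before round $t$. The rule $\mathrm{Exp3}(\epsilon)$ draws $X_t$ from
$$p_t(l)=(1-\epsilon)q_t(l)+\frac\epsilon n,\qquad q_t(l)\propto\exp\Big(\frac\epsilon n\sum_{s<t}\frac{\mathbb 1\{X_s=l\}\,g_s(l,Z_s)}{p_s(l)}\Big).$$
The test runs this rule with $\epsilon=\frac14\sqrt{D/x}$ and the following gains. Let $\hat K_t$ be $K$ with $(\mu,A)$ replaced by the estimates after $t-1$ rounds. With the counts at that time, set
$$b_t(\xi;l,z)=2\kappa\ell^2\Big(\frac1{N^Z_z\vee1}+\frac{k\,\mathbb 1\{l\in\{i,a\}\}}{N^X_l\vee1}\Big),\qquad u_t=\hat K_t+\min\{G,b_t/\epsilon\},$$
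$$\pi_t(\xi)\propto\exp\Big(-\frac\epsilon{2G}\sum_{s<t}u_s(\xi;X_s,Z_s)\Big),\qquad g_t(l,z)=\frac1{2G}\sum_{\xi\in\mathcal C_a}\pi_t(\xi)\,u_t(\xi;l,z).$$
Lemma 8 gives $K,\hat K_t\le G$ on $\mathcal C_a$, so $g_t\in[0,1]$.

The gain is evaluated at the *observed* context, so the learner never needs to estimate $\sum_zA_{z,l}d(\mu_z,\lambda_z)$ for every arm $l$. The regrets of both learners scale with the information collected rather than with the number of rounds. This keeps powers of $T^*$ out of the overhead.

**Lemma 4.** *The duration $\sigma$ of $\mathrm{Test}(i^*,x,m)$ satisfies $\mathbb E[\sigma]\le T^*(x+C\sqrt{Dx})$.*

**Finding a candidate.** Testing every arm in turn would multiply the overhead by $n$. The subroutine Search avoids this in two steps.

1. Run $\mathrm{Exp3}(1/4)$ for $h$ rounds with gains $g_t(l,z)=1/(N^Z_z(t-1)+1)$. Set $\lambda_j=(1-2/H)\hat\mu_j+1/H$. If $\mu$ is known, skip this step and set $\lambda=\mu$.
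2. Reset the counts. For $h$ rounds, pull an arm maximizing
$$U_l=\max\{B^\top\lambda:\ B\in\Delta^{k-1},\ N^X_l\,d(\hat A_l,B)\le2k\ell\}.$$
Return the arm pulled most often in this step.

**Lemma 5.** *There is an absolute constant $C_1$ such that, if $h\ge C_1DT^*$, Search returns $i^*$ with probability at least $15/16$.*

> **Algorithm 1** (known or unknown $\mu$). For $r=1,2,\dots$:
>
> 1. Let $a$ be the output of Search.
> 2. Run the pilot test $\mathrm{Test}(a,D,h)$. If it does not accept, go to the next phase.
> 3. Run the final test $\mathrm{Test}(a,L+D,H)$. If it accepts, stop and output $a$.

**Theorem 6.** *Under Assumption A, with $\mu$ known or unknown, Algorithm 1 is $\delta$-correct. For every $\delta\in(0,1)$ and every instance in $\mathcal I$,*
$$\mathbb E[\tau]\le T^*\Big(L+C\sqrt{D_*L}+CD_*\Big),\qquad D_*=(n+k)\ln^3\!\big(nkT^*(L+2)\big),$$
*where $C$ depends only on the reward family.*

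Letting $\delta\to0$ recovers both limits in the main theorem of Abouei et al. for these families. Theorem 6 also says when the limit takes effect: for $\varepsilon\le1$, we have $\mathbb E[\tau]\le(1+\varepsilon)T^*L$ once $L\ge CD_*/\varepsilon^2$.

The instances of Theorem 2 have polynomially bounded $T^*$. Hence, when $n\asymp k$ or $L\ge n+k$, the two theorems match up to a factor $O(\ln^3(nkL))$ in the remainder.

## 4 Comparison with Track-and-Stop

**The earlier threshold.** For unknown $\mu$, the algorithm of Abouei et al. stops when its likelihood ratio statistic exceeds a threshold that is at least
$$\sum_{l\in[n]}\psi(N^X_l)+3\sum_{j\in[k]}\ln(1+\ln N^Z_j),\qquad \psi(N)=(k-1)\ln\Big(e\Big(1+\frac N{k-1}\Big)\Big).\tag{1}$$

**Proposition 7.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, this algorithm has $\mathbb E[\tau]\ge c\,nk\,T^*$ on every instance and for every $\delta$.*

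For $n=k$ and constant $\delta$, it therefore needs $\Omega(n^2T^*)$ samples, while Algorithm 1 needs $\tilde O(nT^*)$.

**Computation.** Algorithm 1 needs no nonconvex oracle. Each index $U_l$ is a convex program. For a fixed challenger $i$, both $\Lambda_t$ and $\ln\pi_t$ are, up to a constant, sums over $j$ of functions of $(\lambda_j,B_{j,i},B_{j,a})$. Membership in $\mathcal C_a$ depends on three sums over $j$, whose partial sums take $\mathrm{poly}(H)$ values. Dynamic programming over $j$ thus computes $\min_\xi\Lambda_t(\xi)$ and $g_t$ in $\mathrm{poly}(H)$ real operations. The degree is large, and we make no claim of practical speed.

## 5 Conclusion

With unknown post-action context probabilities, the characteristic time can be attained at every confidence level with overhead $\tilde O(\sqrt{(n+k)L}+n+k)$. For Gaussian rewards with unknown means, this order is optimal when $n\asymp k$ or $L\ge n+k$. We have not determined the optimal overhead when $n$ and $k$ are far apart and $L<n+k$, or when $\mu$ is known. The logarithmic factors also remain open.

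# Supplementary Materials

## A Divergences and Challenges

In conditions on entries, a mean $x$ is read as the vector $(x,1-x)$.

**Lemma 8.** *There is $\kappa\ge2$, depending only on the reward family, such that both the reward divergence and the categorical divergence satisfy the following.*

*(a) If $q'\ge(1-\eta)q$ entrywise and $0\le\eta\le1/2$, then $d(p,q')\le d(p,q)+\kappa\eta$ for all $p$.*

*(b) If $\ell\ge1$ and all entries of $q$ are at least $e^{-\ell}$, then for all $p,p'$,*
$$d(p,q)\le\kappa\ell,\qquad\Big(\sqrt{d(p,q)}-\sqrt{d(p',q)}\Big)^2\le\kappa\ell\,d(p,p').$$

*Proof.* Constants in this proof depend on the family. We start with rewards. Concavity and positivity give
$$W(u)\ge W(v)\min\{u/v,(1-u)/(1-v)\}.\tag{2}$$
Taking $v=1/2$ gives $V(u)\ge cu(1-u)$. Hence $d\le Cd_B$, which proves the first claim of (b). For $q'>q$,
$$\int_q^{q'}\frac{u-p}{V(u)}\,du\le C\ln\frac{1-q}{1-q'}\le2C\eta .$$
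The case $q'<q$ is symmetric, and (a) follows.

Let $x\ne y$ have midpoint $m$ and distance $r$. By concavity, $W\le2W(m)$ between them, so
$$d(x,y)\ge cr^2/W(m).\tag{3}$$
Take $y=q$ and $x\in(0,1)$. Write $|\partial_xd(x,q)|=J_1+J_2$, where $J_1$ and $J_2$ integrate $1/V$ over the halves of the segment adjacent to $x$ and to $q$.

On the first half, $W$ lies above its chord. The logarithmic mean dominates the geometric mean, so $J_1\le r/(2\sqrt{W(x)W(m)})$. By (3), $W(x)J_1^2\le Cd(x,q)$.

On the second half, $|x-u|\ge r/2$, so $J_2\le2d(x,q)/r$. Also $W(q)\ge e^{-\ell}W(m)$ by (2), and the chord bound gives
$$J_2\le\frac r{2W(m)}\int_0^1\frac{dt}{\max\{t,e^{-\ell}\}}=\frac{r(1+\ell)}{2W(m)}.$$
Multiplying the two bounds yields $W(x)J_2^2\le2(1+\ell)d(x,q)$.

Therefore $|\partial_x\sqrt{d(x,q)}|\le C\sqrt{\ell/W(x)}$. Between $p$ and $p'$, with midpoint $m'$, the function $W$ lies above the tent of height $W(m')$. So the integral of $W^{-1/2}$ over that segment is at most $2|p-p'|/\sqrt{W(m')}$. By (3) this is at most $C\sqrt{d(p,p')}$, proving (b).

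For probability vectors, (a) and the first claim of (b) are immediate. For the last claim, write
$$d(p,q)=\sum_j\phi(p_j,q_j),\qquad\phi(x,y)=x\ln(x/y)-x+y.$$
The function $\phi$ is the reward divergence for $V(u)=u$. Apply the scalar result to each coordinate and use Minkowski's inequality. ∎

**Lemma 9.** *Let $\lambda\in(0,1)^k$, let $B$ have positive columns in $\Delta^{k-1}$, and suppose $B_i^\top\lambda\ge B_a^\top\lambda$ for some $i\ne a$. Then $(\lambda,B)$ is a limit of instances in $\mathcal I$ whose best arm is not $a$. Consequently, every challenge $\xi$ to $i^*$ with positive entries satisfies $\sum_lw_l\bar K(\xi;l)\ge F(w)$. Moreover, $T^*\ge1$.*

*Proof.* If $\lambda$ is not constant, as is always the case for known $\mu$, a small change of $B_i$ makes the inequality strict. If $\lambda$ is constant, first make $B_i\ne B_a$ and then move $\lambda$ along $B_i-B_a$. Ties form a nowhere dense set, so a further perturbation makes the best arm unique.

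For the second claim, complete $\xi$ with the other columns of $A$ and use continuity of the cost. For the third, take $\lambda=\mu$ and $B_i=B_{i^*}=(A_i+A_{i^*})/2$. Then $\bar K\le\ln2$. ∎

**Lemma 10** (Rounding). *For every challenge $(i,\lambda,B_i,B_a)$ there is $(i,\lambda'',B_i'',B_a'')\in\mathcal C_a$ such that, for all $x,p,j$ and $l\in\{i,a\}$,*
$$d(x,\lambda''_j)\le d(x,\lambda_j)+2\kappa/H,\qquad d(p,B''_l)\le d(p,B_l)+2\kappa/H.$$

*Proof.* Let $\eta=1/H$ and $\lambda'=(1-2\eta)\lambda+\eta\mathbf 1$. If $\mu$ is known, take $\lambda'=\mu$ instead. Let $j_i$ maximize and $j_a$ minimize $\lambda'_j$, and put $R=\lambda'_{j_i}-\lambda'_{j_a}$. Write $\mathbf e_j$ for the point mass at $j$.

For $l\in\{i,a\}$, start from $(1-\eta)B_l+\eta\mathbf e_{j_l}$. Raise every entry other than $j_l$ to the next strictly larger multiple of $\eta^3$. Take the added mass, at most $k\eta^3<\eta$, from entry $j_l$. The result $B_l''$ lies on the grid, and
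$$B''_l\ge(1-\eta)B_l,\qquad(B''_i-B''_a)^\top\lambda'\ge(\eta-2k\eta^3)R\ge\eta R/2 .$$
For known $\mu$, take $\lambda''=\mu$ and apply Lemma 8(a).

Otherwise, if $R\ge\eta/2$, round $\lambda'$ to the nearest grid vector. This changes the last inner product by at most $\eta^3$, so it stays nonnegative. If $R<\eta/2$, set every entry of $\lambda''$ to the grid value nearest to $\lambda'_1$, which gives a tie. In both cases $\|\lambda''-\lambda'\|_\infty\le\eta$. Hence $(\lambda''_j,1-\lambda''_j)\ge(1-2\eta)(\lambda_j,1-\lambda_j)$, and Lemma 8(a) applies. ∎

## B Stopping Rule

### B.1 Concentration

We realize the observations through independent i.i.d. sequences: one sequence of contexts for each arm, and one sequence of rewards for each context. For a fixed sample size $N\le H$, Chernoff's bound and the method of types give
$$\mathbb P\big(Nd(\hat\mu_j,\mu_j)>v\big)\le2e^{-v},\qquad\mathbb P\big(Nd(\hat A_l,A_l)>v\big)\le(H+1)^ke^{-v}.\tag{4}$$
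Clipping only decreases the first divergence.

Let $\mathcal G_t$ be the event that, after $t$ rounds, $N^Z_jd(\hat\mu_j,\mu_j)\le2\ell$ for all $j$ and $N^X_ld(\hat A_l,A_l)\le2k\ell$ for all $l$. A union bound gives
$$\mathbb P(\mathcal G_t\text{ fails for some }t\le H)\le2kH^{-5}+nH^{-7}\le H^{-3}.\tag{5}$$

Let $I_t(\xi)=\sum_{s\le t}K(\xi;X_s,Z_s)$. This is $\Lambda_t(\xi)$ with the true parameters in place of the estimates. Lemma 8(b) and Minkowski's inequality show, for all $\xi\in\mathcal C_a$, that
$$\big|\sqrt{\Lambda_t(\xi)}-\sqrt{I_t(\xi)}\big|\le\sqrt{6\kappa k\ell^2}\le\tfrac12\sqrt D\quad\text{on }\mathcal G_t,\tag{6}$$
$$\big|\sqrt{\hat K_t}-\sqrt K\big|\le\sqrt{b_t}\quad\text{on }\mathcal G_{t-1}.\tag{7}$$
For a zero count in (7), we used that both divergences lie in $[0,\kappa\ell]$.

### B.2 Proof of Lemma 3

**Part 1.** Since $a\ne i^*$, the tuple $\xi_0=(i^*,\mu,A_{i^*},A_a)$ is a challenge to $a$. Its rounding $\xi$ satisfies $\Lambda_t(\xi)\le\Lambda_t(\xi_0)+4\kappa$ for $t\le H$. Acceptance therefore requires $\Lambda_t(\xi_0)\ge L+D-4\kappa$.

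For fixed values of the $k+2$ counts, $\Lambda_t(\xi_0)$ is a sum of independent variables obeying (4). If $S\ge0$ and $\mathbb P(S>v)\le Me^{-v}$ with $M\ge1$, integration gives $\mathbb E e^{(1-1/H)S}\le MH$. Apply Markov's inequality and sum over the $(H+1)^{k+2}$ count vectors. The acceptance probability is at most
$$(2H)^{4k+4}e^{-(1-1/H)(L+D-4\kappa)}\le e^{4k\ell}e^{-L-5k\ell}\le\delta/H.$$

**Part 2.** There is a challenge to $a$ with $\bar K(\cdot\,;l)\le1/h$ for all $l$. If $a\ne i^*$, take $\xi_0$. Otherwise $F(\mathbf 1)\le n/T^*<1/h$. We then take an alternative of cost below $1/h$ and keep its means, its best column and column $a$.

The rounding $\xi$ of this challenge has $K\le G$ and $\bar K(\xi;l)\le1/h+4\kappa/H\le G/h$. Since $e^v\le1+2v$ on $[0,1]$, the duration $\sigma\le h$ satisfies
$$\mathbb E e^{I_\sigma(\xi)/G}\le(1+2/h)^h\le e^2.$$
By (6), acceptance on $\mathcal G_\sigma$ forces $I_\sigma(\xi)\ge D/4$. So the test accepts with probability at most $H^{-3}+e^{2-D/(4G)}\le2H^{-3}$. ∎

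## C Proofs of the Sample Complexity Upper Bound

We need the small-gain bound for Exp3 (Auer et al., 2002) at a stopping time, and include its proof.

**Lemma 11.** *For $0<\epsilon\le1/4$, every bounded stopping time $\sigma$ and every $w\in\Delta^{n-1}$,*
$$(1-2\epsilon)\,\mathbb E\sum_{t\le\sigma}\sum_{l,z}w_lA_{z,l}\,g_t(l,z)\le\mathbb E\sum_{t\le\sigma}g_t(X_t,Z_t)+\frac{n\ln n}\epsilon .$$

*Proof.* Put $\hat g_t(l)=\mathbb 1\{X_t=l\}g_t(l,Z_t)/p_t(l)\le n/\epsilon$. On $[0,1]$ we have $e^v\le1+v+v^2$. Hence, in round $t$, the logarithm of the sum of the weights grows by at most
$$\frac\epsilon{n(1-\epsilon)}\Big(g_t(X_t,Z_t)+\frac\epsilon n\sum_l\hat g_t(l)\Big).$$
Let $M=\max_l\sum_{t\le\sigma}\hat g_t(l)$. Summing over $t$ gives
$$(1-\epsilon)\Big(M-\frac{n\ln n}\epsilon\Big)\le\sum_{t\le\sigma}g_t(X_t,Z_t)+\epsilon M.$$
Now use $M\ge\sum_lw_l\sum_{t\le\sigma}\hat g_t(l)$ and take expectations. The conditional mean of $\hat g_t(l)$ is $\sum_zA_{z,l}g_t(l,z)$. ∎

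### C.1 Proof of Lemma 4

Let $\sigma'$ be the smaller of $\sigma$ and the first $t$ at which $\mathcal G_t$ fails. By (5), $\mathbb E\sigma\le\mathbb E\sigma'+1$.

For $t\le\sigma'$, combine (7) with $K\le G$ and $(y+z)^2\le(1+\epsilon)(y^2+z^2/\epsilon)$. This gives
$$\frac K{1+\epsilon}\le u_t\le(1+\epsilon)K+\frac{3b_t}\epsilon.\tag{8}$$

**Lower bound on the gain.** By Lemma 9, every $\xi\in\mathcal C_{i^*}$ has $\sum_lw_l^*\bar K(\xi;l)\ge1/T^*$. Average over $\pi_t$, then apply (8) and Lemma 11:
$$\frac{1-2\epsilon}{1+\epsilon}\cdot\frac{\mathbb E\sigma'}{T^*}\le2G\,\mathbb E\sum_{t\le\sigma'}g_t(X_t,Z_t)+\frac{2Gn\ln n}\epsilon.\tag{9}$$

**Upper bound on the gain.** On $[0,1]$ we have $e^{-\epsilon v}\le1-\epsilon v/(1+\epsilon)$. Applying this to the normalizing constant of $\pi_t$ gives, on every path and for every $\xi$,
$$2G\sum_{t\le\sigma'}g_t(X_t,Z_t)\le(1+\epsilon)\Big(\sum_{t\le\sigma'}u_t(\xi;X_t,Z_t)+\frac{2G\ln|\mathcal C_{i^*}|}\epsilon\Big).\tag{10}$$
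At time $\sigma'-1$ the test has not accepted and $\mathcal G_{\sigma'-1}$ holds. So some $\xi$ has $\Lambda_{\sigma'-1}(\xi)<x$, and by (6),
$$I_{\sigma'}(\xi)\le\big(\sqrt x+\tfrac12\sqrt D\big)^2+G\le x+2\sqrt{Dx}.$$
The bonuses of this one challenge involve $k$ contexts and only two arms. Hence
$$\sum_{t\le\sigma'}b_t(\xi;X_t,Z_t)\le2\kappa\ell^2\cdot3k(2+\ln H)\le6D.$$

**Conclusion.** Both $Gn\ln n$ and $G\ln|\mathcal C_{i^*}|$ are at most $CD$. Thus (8)–(10) yield
$$\mathbb E\sigma'/T^*\le(1+C\epsilon)\big(x+2\sqrt{Dx}\big)+CD/\epsilon\le x+C\sqrt{Dx}.$$
Since $T^*\ge1$, the same bound holds for $\mathbb E\sigma/T^*$ with a larger $C$. ∎

### C.2 Proof of Lemma 5

**First step.** Let $q^*=Aw^*$. The total gain is at most $k(1+\ln h)$, and the gains are nonincreasing in $t$. Lemma 11 therefore gives
$$\mathbb E\sum_j\frac{q^*_j}{N^Z_j(h)+1}\le\frac{C(n+k)\ell}h.$$
By Lemma 8(a), $d(\hat\mu_j,\lambda_j)\le2\kappa/H$. On $\mathcal G_h$, Lemma 8(b) then gives $d(\mu_j,\lambda_j)\le C\kappa\ell^2/(N^Z_j(h)+1)$. For an unobserved context this follows from $d(\mu_j,\lambda_j)\le\kappa\ell$. By Markov's inequality, with probability at least $31/32-H^{-3}$,
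$$\sum_jq_j^*\,d(\mu_j,\lambda_j)\le CD/h.\tag{11}$$
For known $\mu$ this is trivial.

**Second step.** Assume (11), and assume that $\mathcal G_t$ holds throughout this step. Suppose an arm $i\ne i^*$ is pulled when its count is $N\ge1$, and let $B_i$ attain its index. Then
$$B_i^\top\lambda\ge U_{i^*}\ge A_{i^*}^\top\lambda,$$
so $(i,\lambda,B_i,A_{i^*})$ is a challenge to $i^*$. Round it by Lemma 10. Lemma 8(b) gives
$$d(A_i,B_i'')\le2d(\hat A_i,B_i'')+2\kappa\ell\,d(\hat A_i,A_i)\le\frac{8\kappa k\ell^2}N+\frac{4\kappa}H.$$
Applying Lemma 9 to the rounded challenge and using (11), we obtain
$$\frac1{T^*}\le\frac{CD}h+\frac{C\kappa}H+\frac{8\kappa k\ell^2w_i^*}N.$$
For large $C_1$, the first two terms sum to at most $1/(2T^*)$. Thus $N\le16\kappa k\ell^2T^*w_i^*$.

The suboptimal arms are therefore pulled at most $n+16\kappa k\ell^2T^*<h/2$ times in total, and Search returns $i^*$. The failure probability is at most $1/32+2H^{-3}\le1/16$. ∎

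### C.3 Proof of Theorem 6

A subscript $r$ marks the parameters of phase $r$.

**$\delta$-correctness.** By Lemma 3, the error probability is at most $\sum_r\delta/H_r\le\delta$.

**Number of phases.** Call a phase *favourable* if $a=i^*$ and $T^*\le nh$. In a favourable phase, Lemma 4 and Markov's inequality show that a final test fails to accept with probability at most
$$\frac{Cnh(L+D)}H\le\frac{C\ell^3}{(L+2)\sqrt H}\le\frac1{16(L+2)}.\tag{12}$$
No earlier constant depends on $C_0$, and we fix $C_0$ so that the last inequality holds.

Let $C_2\ge C_1$ be a large absolute constant. Let $r_0$ be the least index such that $h_r\ge C_2D_rT^*$ for all $r\ge r_0$. From here on, constants may depend on $\kappa$. Since $\ell_r\le C(r+\ln(nk(L+2)))$, we have $r_0\le C\ln(nkT^*(L+2))$. Hence
$$h_{r_0}\le CD_*T^*,\qquad D_{r_0+s}\le C(1+s)^3D_*\quad(s\ge0).$$

In a phase $r\ge r_0$, Search fails with probability at most $1/16$. If it succeeds, the pilot test fails with probability at most $CD_rT^*/h_r\le1/16$ by Lemma 4. The final test fails with probability at most $1/16$ by (12). So phase $r_0+s$ is reached with probability at most $4^{-s}$.

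**Expected stopping time.** We count three kinds of samples.

- Search and the pilot test use at most $3h_r$ samples in phase $r$. Their expected total is at most $Ch_{r_0}\le CD_*T^*$.
- Final tests in unfavourable phases use at most $\sum_r2H_r^{-3}H_r\le1$ samples in expectation, by Lemma 3.
- By (12), the expected number of final tests in favourable phases is at most $1+1/(L+2)$. By Lemma 4, such a test in phase $r$ has expected duration at most $T^*(L+C\sqrt{D_rL}+CD_r)$.

The third kind thus contributes at most
$$T^*(L+1)+CT^*\big(\sqrt{D_*L}+D_*\big)\Big(2+\sum_{s\ge1}4^{-s}(1+s)^3\Big).$$
Adding the three contributions proves the theorem. ∎

## D Lower Bound Derivation

This appendix does not use the parameters of Algorithm 1, and it reuses some of their letters. An algorithm that has stopped is taken to keep pulling arm 1. We may assume $\mathbb E[\tau]<\infty$ on the instance we finally exhibit.

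We use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). Let $\sigma$ be a stopping time that is integrable under $\theta$, and let $E$ be an event determined by time $\sigma$. Then the expected log-likelihood ratio of $\theta$ to $\theta'$ at time $\sigma$ is at least $d_B(\mathbb P_\theta(E),\mathbb P_{\theta'}(E))$. We call this expectation the *information* at $\sigma$.

**Lemma 12.** *Let $\delta\le1/10$, and let $\theta'$ be an alternative to $\theta$ or a limit of alternatives. Under $\theta'$, the algorithm outputs $i^*(\theta)$ with probability at most $\delta$. If the information at $\sigma$ is at most $L/6$, then $\mathbb P_\theta(\tau>\sigma)\ge0.4$.*

*Proof.* The first claim passes to limits because finite-horizon probabilities are continuous in the parameters. Suppose the algorithm outputs $i^*(\theta)$ by time $\sigma$ with probability above $1/2$ under $\theta$. Then the information is at least $d_B(1/2,\delta)\ge(L-\ln4)/2>L/6$, a contradiction. Hence $\mathbb P_\theta(\tau\le\sigma)\le1/2+\delta$. ∎

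### D.1 A Family of Instances

There are *signal* contexts $1,\dots,m$, a good context $o$ and a bad context $b$. Any remaining contexts are *spare*. Arms $l\ge3$ are *helpers*, and helper $l$ is assigned a signal context $j(l)$. With $mp\le1/4$ and $\gamma_l\le1/4$, let
$$A^0_1=\mathbf e_o,\qquad A^0_2=(1-mp)\mathbf e_o+p\sum_{j\le m}\mathbf e_j,\qquad A^0_l=(1-\gamma_l)\mathbf e_b+\gamma_l\mathbf e_{j(l)}.$$
For all arms, put $A_l=(1-\zeta)A^0_l+\zeta\mathbf 1/k$.

We describe the means by their *losses* $1-\mu_j$. The loss is $\zeta$ at $o$, lies in $(\zeta,1/4]$ at each signal context, and is $1/2$ elsewhere. Arm 1 is then the best arm. Setting all signal losses to $\zeta/2$ makes arm 2 the best arm. We call this the *null* instance.

**Lemma 13.** *Suppose some helper $l$ has $\gamma_l\ge\gamma$, and $j=j(l)$ has loss $\epsilon$. Let $0<\rho\le1/2$ and*
$$N_0=300\Big(\frac1{p\rho\epsilon}+\frac{m^2}{\rho^2\epsilon^2}\Big).$$
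*If $\zeta\le1/N_0$, then*
$$T^*\le\frac2{(1-\rho)^3\gamma\epsilon^2}+2N_0+100n.$$

*Proof.* Give weight $2/((1-\rho)^3\gamma\epsilon^2)$ to arm $l$, weight $N_0$ to each of arms 1 and 2, and a further $100$ to every helper. It suffices to show that arm 1 is best in every $(\lambda,B)$ of cost below 1.

Put $y=\mathbf 1-\lambda$. Contexts $j$, $o$ and $b$ have weights at least $2/((1-\rho)\epsilon)^2$, $N_0$ and $50$, respectively. Hence
$$y_j\ge\rho\epsilon,\qquad y_o\le2/\sqrt{N_0},\qquad y_b\ge1/4.$$
For any set $S$ of contexts, $(\sqrt{A_i(S)}-\sqrt{B_i(S)})^2\le d(A_i,B_i)$. Since $\zeta\le1/N_0\le p/100$, this gives
$$1-B_{o,1}\le4/N_0,\quad1-B_{o,2}\le2mp,\quad B_{j,2}\ge p/2,\quad B_{b,i}\ge1/2\ \ (i\ge3).$$
Therefore
$$B_1^\top y\le2/\sqrt{N_0}+4/N_0<1/8\le B_i^\top y\qquad(i\ge3),\tag{13}$$
and
$$(B_2-B_1)^\top y\ge B_{j,2}y_j-(1-B_{o,2})y_o-(1-B_{o,1})\ge\frac{p\rho\epsilon}2-\frac{4mp}{\sqrt{N_0}}-\frac4{N_0}>0.\qquad∎$$

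### D.2 Proof of Theorem 2, Part 1

**Instances.** Let $m=\min\{n,k\}-2\ge10$, and assign at least one helper to each signal context. Define $s_0$ and $\alpha$ by
$$\sqrt{s_0}=\sqrt{L/6}+\sqrt{m/50},\qquad\alpha=\sqrt{L/(6s_0)}.$$
Let $\rho=c_0/L$ for a small absolute constant $c_0$. Take $\gamma_l=\gamma=\rho^3/n^2$ and $p=\gamma/m$. Choose $\epsilon\in[\rho^2/(2n),\rho^2/n]$ so that $2s_0/\epsilon^2$ is an integer. Let $\zeta=\min\{1/N_0,\rho\gamma,\alpha\epsilon/2\}$.

In $\theta_0$, all signal losses equal $\alpha\epsilon$. In $\theta_h$, for $h\in[m]$, the loss of context $h$ is raised to $\epsilon$. Our choices give $N_0\le600\rho/(\gamma\epsilon^2)$. By Lemma 13, $T^*(\theta_h)\le(1+C\rho)\,2/(\gamma\epsilon^2)$.

Let $S_j(t)=\epsilon^2N^Z_j(t)/2$ and $S=\sum_{j\le m}S_j$. Every arm yields a signal context with probability at most $(1+\rho)\gamma$. Thus
$$\mathbb E_hS(\tau)\le(1+C\rho)\,\mathbb E_h[\tau]/T^*(\theta_h).\tag{14}$$
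Changing measure from $\theta_h$ to the null gives
$$L'\le\mathbb E_hS(\tau)-(1-\alpha^2)\,\mathbb E_h[S(\tau)-S_h(\tau)].\tag{15}$$

**The best context is not found early.** Let $\sigma$ be the time at which $S$ reaches $s_0$. The information of $\theta_0$ against the null at $\sigma$ is at most $\alpha^2s_0=L/6$. So $\mathbb P_0(\tau>\sigma)\ge0.4$.

Choose $h$ with $\mathbb E_0S_h(\sigma)\le s_0/m$, and let $E=\{\tau>\sigma,\ S_h(\sigma)\le s_0/2\}$. Then $\mathbb P_0(E)\ge0.4-2/m\ge0.2$. The information of $\theta_0$ against $\theta_h$ at $\sigma$ is at most $(1-\alpha)^2s_0/m=1/50$. Pinsker's inequality gives $\mathbb P_h(E)\ge0.1$.

Hence $\mathbb E_h[S(\tau)-S_h(\tau)]\ge s_0/20$. Since $(1-\alpha^2)s_0=m/50+2\sqrt{mL/300}$, inequality (15) gives
$$\mathbb E_hS(\tau)\ge L'+c(m+\sqrt{mL}).$$
For small $c_0$, (14) completes the proof. ∎

### D.3 Proof of Theorem 2, Part 2

**Instances.** Take $m=1$, and let the signal loss be a small absolute constant $\epsilon$. Put
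$$s=\epsilon\sqrt{n/(10L)}\le1,\qquad\gamma=c_0s/n,\qquad p=\epsilon\gamma,$$
with $c_0$ a small absolute constant. We choose $\zeta$ last, as small as needed.

In $\theta_0$, all helpers have $\gamma_l=\gamma$. In $\theta_h$, helper $h$ has $\gamma_h=(1+s)\gamma$ instead. Lemma 13 with $\rho=1/2$ gives
$$T^*:=T^*(\theta_h)\le C/(\gamma\epsilon^2),\tag{16}$$
where $C$ does not depend on $\epsilon$ or $c_0$. We may assume $\mathbb E_h[\tau]\le2T^*L$ for all $h$, since $2L\ge L'+\sqrt{nL}$.

**Inferior helpers are pulled often.** Let $t_0=\lfloor L/(12\gamma\epsilon^2)\rfloor$ and $t_1=\lfloor L/(12\gamma\epsilon^3)\rfloor$. Let $\sigma$ be the smaller of $t_1$ and the time of the $t_0$th helper pull. The information of $\theta_0$ against the null at $\sigma$ is at most $(\gamma t_0+2pt_1)\epsilon^2/2\le L/8$. So $\mathbb P_0(\tau>\sigma)\ge0.4$.

Choose a helper $h$ with $\mathbb E_0N^X_h(\sigma)\le t_0/(n-2)$. The event $E=\{\tau>\sigma,\ N^X_h(\sigma)\le t_0/2\}$ has $\mathbb P_0(E)\ge0.2$. Each pull of $h$ contributes information at most $d_B(\gamma,(1+s)\gamma)\le2s^2\gamma$ against $\theta_h$. The total is at most $2s^2\gamma t_0/(n-2)\le1/50$, so $\mathbb P_h(E)\ge0.1$.

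By (16) and Markov's inequality, $\mathbb P_h(\tau>t_1)\le C\epsilon$. We fix $\epsilon$ so that this is at most $1/20$. Writing $N_l=\mathbb E_hN^X_l(\tau)$, we conclude that
$$Q:=\sum_{l\ge3,\ l\ne h}N_l\ge t_0/40.\tag{17}$$

**These pulls are wasteful.** Define $N'$ from $N$ in three steps. Set the weights of the helpers other than $h$ to zero. Add $Q/(1+s)$ to arm $h$. Add $1000L$ to every arm. We claim that, on $\theta_h$,
$$F(N')\ge L'-C\sqrt\zeta\,\|N\|_1.\tag{18}$$

Let $(\lambda,B)$ be an alternative of cost below $L'$ under $N'$. The estimates leading to (13) hold with $1000$ in place of $N_0$. So arm 1 beats every helper, and arm 2 must beat arm 1. We now modify $(\lambda,B)$ so that it pays nothing at context $b$.

Pick two spare contexts $f,f'$. Let $\lambda''$ agree with $\lambda$ on $\{1,o\}$, put $\lambda''_f=\min_j\lambda_j$ and $\lambda''_{f'}=\max_j\lambda_j$, and let $\lambda''=\mu$ elsewhere. Form $\tilde B_1$ by moving all mass of $B_1$ outside $\{1,o\}$ to $f$. Form $\tilde B_2$ in the same way, using $f'$. Put $B''_l=(1-\zeta)\tilde B_l+\zeta\mathbf 1/k$.

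Then $(2,\lambda'',B_2'',B_1'')$ is a challenge to arm 1 with positive entries. By Proposition 1 and Lemma 9, its cost under $N$ is at least $L'$. We compare this, term by term, with the cost of $(\lambda,B)$ under $N'$.

For $l=1,2$ we have $N_l\le N'_l$. Also $\tilde B_l=B_l$ on the support of $A^0_l$, so
$$d(A_l,B''_l)\le(1-\zeta)\,d(A^0_l,B_l)\le d(A_l,B_l)+C\sqrt\zeta.$$
The first inequality is joint convexity. For the second, $(1-\zeta)d(A_l^0,B_l)+\zeta d(\mathbf 1/k,B_l)$ exceeds $d(A_l,B_l)$ by $(1-\zeta)d(A_l^0,A_l)+\zeta d(\mathbf 1/k,A_l)$. This excess is at most the binary entropy of $\zeta$.

For $j\in\{1,o\}$, the construction gives $(A^0N)_j\le(A^0N')_j$. Hence $(AN)_j\le(AN')_j+\zeta\|N\|_1$. Contexts $f$ and $f'$ have weight at most $\zeta\|N\|_1$, and the other contexts cost nothing. Every reward divergence is at most $1/2$. This proves (18).

**Conclusion.** Choose $\zeta$ so small that $T^*F(N')\ge T^*L'-1$. This is possible by (16) and $\|N\|_1\le2T^*L$. Since $T^*F(N')\le\|N'\|_1$,
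$$\mathbb E_h[\tau]=\|N'\|_1+\frac{sQ}{1+s}-1000nL\ge T^*L'+\frac{st_0}{80}-1000nL-1.$$
For small $c_0$, the right side is at least $T^*L'+st_0/160$. By (16), $st_0\ge c\,sLT^*\ge c\,T^*\sqrt{nL}$. ∎

### D.4 Proof of Theorem 2, Part 3

**Instance.** Let $m=\lfloor(k-1)/2\rfloor$, and group the first $2m$ contexts into blocks $\{2u-1,2u\}$. With $c_0$ a small absolute constant, put
$$\epsilon=\frac{c_0}{(n+k)L},\quad\zeta=\epsilon^3,\quad a=\frac{1-\zeta}{2m},\quad f=d_B\Big(\frac{1+\epsilon}2,\frac12\Big),\quad\eta=\sqrt{2f}.$$
Then $\epsilon\le\eta\le(1+\epsilon)\epsilon$. For $j\le2m$ and $s_j=(-1)^j$, set
$$A_{j,1}=a(1+\epsilon s_j),\qquad A_{j,2}=a(1-\epsilon s_j),\qquad\mu_j=\tfrac12+\eta s_j.$$
Arms 1 and 2 spread their remaining mass $\zeta$ evenly over the other contexts, whose means are $1/4$. For $l\ge3$, let $A_l=\zeta A_1+(1-\zeta)\mathbf e_k$. Arm 1 is the best arm.

**Characteristic time.** Give weight $1/2$ to each of arms 1 and 2, and weight $\epsilon$ to every other arm. Consider an alternative $(\lambda,B)$ of cost at most $\epsilon^2/2$.

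By Pinsker's inequality, columns 1 and 2 move by at most $\epsilon$ in total variation, and the others by at most $\sqrt\epsilon$. Also $|\lambda_k-1/4|\le\sqrt\epsilon$, and $|\lambda_j-\mu_j|\le\epsilon\sqrt k$ for $j\le2m$. So arm 1 still beats every arm $l\ge3$, and arm 2 must beat arm 1.

For $j\le2m$, put $x_j=(B_{j,1}-B_{j,2})/(2a)$ and $y_j=(\lambda_j-\frac12)\epsilon/\eta$. Let $v=\sum_{j>2m}(B_{j,1}+B_{j,2})$. The inequality $(B_1-B_2)^\top(\lambda-\frac12\mathbf 1)<0$ implies $a\sum_{j\le2m}x_jy_j\le v/4$.

For $j\le2m$, the entries of columns 1 and 2 of $A$ and $B$ are at most $a(1+2k\epsilon)$. We use $\phi(p,q)\ge(p-q)^2/(2\max\{p,q\})$ and the identity
$$(x-\epsilon s_j)^2+(y-\epsilon s_j)^2=(x+y-\epsilon s_j)^2+\epsilon^2-2xy.$$
The terms of the cost with $j\le2m$ then sum to at least
$$\frac a{2(1+2k\epsilon)}\sum_{j\le2m}\big[(x_j-\epsilon s_j)^2+(y_j-\epsilon s_j)^2\big]\ge\frac{(1-\zeta)\epsilon^2}{2(1+2k\epsilon)}-\frac v4.$$
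Since $\phi(p,q)\ge q/2-p$, the terms with $j>2m$ sum to at least $v/4-\zeta$. The total weight is at most $1+n\epsilon$, so
$$T^*\le\big(1+C(n+k)\epsilon\big)/f.\tag{19}$$

**A mixture of ties.** In each block, make one of two changes. Either equalize the probabilities of its two contexts in every column, or set both of its means to $1/2$. In each of the $2^m$ resulting models, arms 1 and 2 tie. By Lemmas 9 and 12, under the uniform mixture $\mathbb Q$ of these models, the algorithm outputs arm 1 with probability at most $\delta$.

Let $U_u(t)$ and $U'_u(t)$ be the log-likelihood ratios of the true instance against the two changes in block $u$. Call a round a *visit* if its context lies in a block. Whichever arm is pulled, a visit falls in a uniformly random block $u$. It adds $\ln(1\pm\epsilon)$ to $U_u$ with probability $(1\pm\epsilon)/2$. It also adds an independent $\mathcal N(f,2f)$ variable to $U'_u$.

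The blocks and increments are thus i.i.d. along the visits, for every sampling rule. Both increments have mean $f$, so $M_u=U_u-U'_u$ is a martingale. Moreover,
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_u\frac{e^{-U_u}+e^{-U'_u}}2=\prod_ue^{-(U_u+U'_u)/2}\cosh(M_u/2).$$
Data processing and Wald's identity give
$$L'\le f\,\mathbb E[\tau]-\sum_u\mathbb E\ln\cosh\big(M_u(\tau)/2\big).\tag{20}$$

**Anti-concentration.** Let $\sigma$ be the time of visit number $t_0=\lfloor L/(6f)\rfloor$. By Lemma 12, $\mathbb P(\tau>\sigma)\ge0.4$.

By Chebyshev's inequality, block $u$ receives at least $t_0/(2m)$ of these visits with probability at least $0.9$. On that event, given the blocks and the increments of $U_u$, the variable $M_u(\sigma)$ is Gaussian with variance at least $L/(12m)$. Hence $|M_u(\sigma)|\ge c\sqrt{L/m}$ with probability at least $0.8$.

The function $\ln\cosh$ is convex and nonnegative. Optional stopping and $L\ge m$ therefore give
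$$\mathbb E\ln\cosh\big(M_u(\tau)/2\big)\ge\mathbb E\big[\mathbb 1\{\tau>\sigma\}\ln\cosh(M_u(\sigma)/2)\big]\ge c\sqrt{L/m}.$$
By (20), $f\,\mathbb E[\tau]\ge L'+c\sqrt{mL}$. For small $c_0$, (19) completes the proof. ∎

## E Proof of Proposition 7

Here $\hat\mu_j$ is not clipped. We use two published time-uniform inequalities. For $x>0$, each of the following fails at some time with probability at most $e^{-x}$.

- For a fixed arm $l$: $N^X_ld(\hat A_l,A_l)\le x+\psi(N^X_l)$ (Jonsson et al., 2020).
- $\sum_jN^Z_jd(\hat\mu_j,\mu_j)\le3\sum_j\ln(1+\ln N^Z_j)+kC_{\exp}(x/k)$, where the universal function $C_{\exp}$ satisfies $C_{\exp}(y)\le C(1+y)$ (Kaufmann and Koolen, 2021).

The statistic of Abouei et al. is the infimum of $\sum_lN^X_ld(\hat A_l,B_l)+\sum_jN^Z_jd(\hat\mu_j,\lambda_j)$ over the instances whose best arm differs from the empirical best arm $a$. Their initialization makes all entries of $\hat A$ positive.

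Suppose the algorithm stops with $a\ne i^*$. By Lemma 9, we may bound the infimum by its value at $\lambda=\mu$, $B_a=A_a$, $B_{i^*}=A_{i^*}$ and $B_l=\hat A_l$ for all other $l$. If all $n+1$ inequalities above hold, then (1) and $\psi\ge k-1$ imply
$$(n-2)(k-1)\le2x+C(k+x).$$
This is false for $x=cnk$ and $n\ge n_0$, with $c$ small and $n_0$ large.

Whatever $\delta$ it is given, the algorithm is therefore $\delta'$-correct with $\delta'=(n+1)e^{-cnk}$. Proposition 1 at level $\delta'$ gives $\mathbb E[\tau]\ge c'nk\,T^*$ on every instance. ∎
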